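# The rational logit dynamic without positivity: robust and nearly total failure of the vanishing-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational logit dynamic of Yoshioka, Tsujimura and Yoshioka converges as the noise vanishes if the utility has a positive lower bound. We show that smoothness and genericity cannot replace this hypothesis. Given a shape parameter $\kappa\in(0,1]$, an initial distribution, a horizon and an accuracy $\varepsilon>0$, we construct a nonempty $C^2$-open set of sign-changing payoff kernels. For each kernel in this set, every path compatible with the revision rate is reproduced up to the horizon, within Wasserstein distance $\varepsilon$, at arbitrarily small noise intensities. No Lipschitz kernel achieves this with $\varepsilon=0$. For the constructed kernels, no noise-free prediction improves by more than $\varepsilon$ on the worst-case error of a prediction that ignores the utility. Moreover, the noise intensity alone fits any long-run distribution to accuracy $\varepsilon$.

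**Keywords:** Rational Logit Dynamic, Vanishing Noise, Robust Counterexample.

## 1 Introduction

### 1.1 Research Background

Evolutionary game theory describes a large population through an equation for the distribution of its actions. In the logit dynamic on a continuous action space [1], agents revise their actions at unit rate and choose through a softmax of the utility. Replacing the exponential in the softmax by another function can change the small-noise equilibria [2,3].

Yoshioka, Tsujimura and Yoshioka [4] studied the corresponding question for trajectories. Their rational logit dynamic governs a probability measure $\mu$ on $\Omega=[0,1]$:

$$\frac{d\mu}{dt}=G_\eta(\mu)-\mu,\qquad G_\eta(\mu)(dx)=\frac{e_\kappa(U(x;\mu)/\eta)\,dx}{\int_\Omega e_\kappa(U(y;\mu)/\eta)\,dy}. \tag{1}$$

Here $U$ is the utility, $\eta>0$ is the noise intensity, and

$$e_\kappa(z)=\left(\kappa z+\sqrt{1+\kappa^2z^2}\right)^{1/\kappa},\qquad 0<\kappa\le1, \tag{2}$$

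is the $\kappa$-exponential function [5]. Their main theoretical result [4, Proposition 2] concerns bounded Lipschitz utilities with a positive lower bound. It states that, as $\eta\to+0$, the solution converges on bounded time intervals to that of the equation in which $e_\kappa(U/\eta)$ is replaced by $\max\{U,0\}^{1/\kappa}$. Pair-wise and mean field variants were developed subsequently [6,7].

Positivity is not a normalization here, because adding a constant to $U$ changes (1). It is described in [4] as a technical assumption, and the computations there suggest that it can sometimes be dropped. An isolated counterexample would not settle how far the theorem extends. The limit might still exist for generic smooth utilities, or all subsequential limits might lie close together.

### 1.2 Objectives and Contributions

We exclude both possibilities. Fix $\kappa$, the initial distribution, a horizon and an accuracy. We construct an open set of utilities, each of which has subsequential limits that approximate every feasible path up to that horizon (**Proposition 1**). The set contains utilities with polynomial kernels. We also show that, for Lipschitz kernels, approximation cannot be replaced by equality (**Proposition 2**).

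The construction starts from the identity

$$\frac{d}{du}\log e_\kappa(u/\eta)=\frac1{\sqrt{\eta^2+\kappa^2u^2}}. \tag{3}$$

The effective noise thus depends on the level of the utility, and is small only near level zero. We let four peaks of the utility compete cyclically while their mean height rises through zero. The amplitude of the cycle follows the effective noise, so the four heights pass through zero together even when the game is perturbed. During the passage, the cycle makes at least a constant times $\log(1/\eta)$ turns. Its final phase then decides which of finitely many prescribed paths the population follows.

The closest earlier mechanism is due to Drivas and Mailybaev [8]; see also [9]. They consider ordinary differential equations with an isolated self-similar singularity, and show that a limit cycle of the rescaled system can make the regularized solutions have a family of subsequential limits. A related loss of phase occurs after blow-up in the nonlinear Schrödinger equation [10]. Non-selection by vanishing noise is also known for a dense set of Hölder velocity fields [11]. We borrow the idea of a diverging phase from this literature. In our problem the utility is smooth and the regularization is prescribed, so the game itself must produce the singular passage, and must do so under every small perturbation. Our four-peak game is modeled on the four-species hypercycle and its stability proof [12, Chapter 12].

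**Section 2** states the results and two lemmas on which the construction rests. **Section 3** applies them to prediction and calibration. **Section 4** discusses the remaining questions. The longer proofs are in **Appendix**.

## 2 Formulation and Analysis

### 2.1 Utilities and Feasible Paths

Let $\mathfrak M$ be the set of Borel probability measures on $\Omega$ and $\|\cdot\|$ the variational norm. We also use the Wasserstein distance

$$W(\mu,\nu)=\sup\left\{\int_\Omega \phi\,d(\mu-\nu):\ \phi\text{ is 1-Lipschitz}\right\}\le\tfrac12\|\mu-\nu\|,$$

which metrizes weak convergence. A kernel $f$ on $\Omega^2$ defines the utility $U_f(x;\mu)=\int_\Omega f(x,y)\mu(dy)$. We allow perturbations that are nonlinear in $\mu$. For $R:\Omega\times\mathfrak M\to\mathbb R$ of class $C^2$ in $x$, put

$$\|R\|_*=\sup_{x,\mu}\left(|R|+|\partial_xR|+|\partial_x^2R|\right)+\sup_{x,\ \mu\ne\nu}\frac{|R(x;\mu)-R(x;\nu)|}{\|\mu-\nu\|}. \tag{4}$$

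The map $f\mapsto U_f$ is continuous from $C^2(\Omega^2)$ to this norm.

For a bounded Lipschitz utility, and in particular if $\|U\|_*<\infty$, equation (1) has a unique global solution $\mu_\eta$ [4, Proposition 1]. By Gronwall's lemma it is jointly continuous in $t\ge0$ and $\eta>0$. It satisfies

$$\mu_\eta(t)=e^{-t}\mu(0)+\int_0^te^{s-t}G_\eta(\mu_\eta(s))\,ds. \tag{5}$$

Following the terminology of [13], a *feasible path* from $\bar\mu\in\mathfrak M$ is a path

$$\nu(t)=e^{-t}\bar\mu+\int_0^te^{s-t}\gamma(s)\,ds \tag{6}$$

with an arbitrary weakly measurable *inflow* $\gamma:[0,\infty)\to\mathfrak M$. Feasibility records only that agents revise at unit rate. It does not restrict what they choose.

### 2.2 Indeterminacy of the Vanishing-noise Limit

Our main result is the following.

***Proposition 1***

*Let $\kappa\in(0,1]$, $\bar\mu\in\mathfrak M$, $T>0$ and $\varepsilon>0$. There are a polynomial kernel $f$ and a number $\delta>0$ with the following property. For every utility $U$ and initial condition $\mu(0)$ satisfying*

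$$\|U-U_f\|_*\le\delta,\qquad W(\mu(0),\bar\mu)\le\delta, \tag{7}$$

*there is a sequence $\eta_n\to+0$ such that, for every $n$ and every feasible path $\nu$ from $\bar\mu$ whose inflow is constant on $[T,\infty)$, some $\eta\in[\eta_n,(1+\varepsilon)\eta_n]$ satisfies*

$$\sup_{t\ge0}W(\mu_\eta(t),\nu(t))\le\varepsilon. \tag{8}$$

The proof is in **Appendix**. The utility is chosen before the target path, and on $[0,T]$ the target is an arbitrary feasible path. The solutions are equi-Lipschitz with values in the compact space $(\mathfrak M,W)$. Hence every target lies within $\varepsilon$ of a locally uniform subsequential limit of $\mu_\eta$.

For small $\varepsilon$, the vanishing-noise limit therefore fails to exist, even weakly, on a nonempty open subset of $C^2(\Omega^2)$. No convergence theorem can cover a dense set of smooth kernels. Failure cannot be dense either, since the positive kernels form an open set covered by [4].

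By (5), every subsequential limit is subject to the constraint imposed by the revision rate. The next proposition, also proved in **Appendix**, shows that the error $\varepsilon$ is necessary as well.

***Proposition 2***

*Let $\kappa\in(0,1]$, $T>0$, $\mu(0)=\bar\mu$, and $U=U_f$ with $f$ Lipschitz on $\Omega^2$. Some feasible path from $\bar\mu$ with constant inflow is not a limit of $\mu_\eta$, in $W$ and uniformly on $[0,T]$, along any sequence $\eta\to+0$.*

### 2.3 Reduction to Finitely Many Peaks

Put $p=1/\kappa\ge1$ and $q=p+\frac12$. The function $e_\kappa$ is positive, smooth, increasing and strictly convex, with $e_\kappa'\le e_\kappa$ and $e_\kappa(\pm z)\sim(2\kappa z)^{\pm p}$ as $z\to+\infty$. The weight of a parabolic peak is described by

$$\Phi(Z)=\int_{\mathbb R}e_\kappa(Z-s^2)\,ds.$$

This function is positive, $C^1$, increasing and strictly convex. Rescaling $s$ by $\sqrt Z$ and using dominated convergence gives constants $C_\pm>0$ such that

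$$\Phi(Z)\sim C_+Z^{q},\qquad \Phi(-Z)\sim C_-Z^{1/2-p}\qquad(Z\to+\infty). \tag{9}$$

The first lemma embeds a finite game in (1). Its error is uniform in $\eta$, including when the heights of the peaks change sign.

***Lemma 1***

*Let $x_i\in(0,1)$, $i\in\mathcal I$, be finitely many distinct points that are not atoms of $\bar\mu$. Let $A\in\mathbb R^{\mathcal I\times\mathcal I}$, $m^0\in\mathbb R^{\mathcal I}$ and $\theta>0$. There are disjoint closed intervals $I_i\ni x_i$, a polynomial $f$ and $\delta\in(0,\theta]$ such that, under (7) and for all $\eta\in(0,1]$, the heights and weights*

$$m_i(t)=\max_{x\in I_i}U(x;\mu_\eta(t)),\qquad g_i(t)=\frac{\Phi(m_i(t)/\eta)}{\sum_{j\in\mathcal I}\Phi(m_j(t)/\eta)}$$

*are Lipschitz in $t$ and satisfy, for almost every $t\ge0$,*

$$|m_i(0)-m_i^0|\le\theta,\qquad|\dot m_i+m_i-(Ag)_i|\le\theta,\qquad W\Big(G_\eta(\mu_\eta),\sum_ig_i\delta_{x_i}\Big)\le\theta. \tag{10}$$

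The second lemma describes the four cycling peaks. We use coordinates $(z,a,\zeta)\in\mathbb R\times\mathbb R\times\mathbb C$ for their heights:

$$m_{1},m_3=z+a\pm\operatorname{Re}\zeta,\qquad m_{2},m_4=z-a\pm\operatorname{Im}\zeta. \tag{11}$$

For a weight vector $g$, put

$$D_0(g)=g_1-g_2+g_3-g_4,\qquad D(g)=(g_1-g_3)+\mathrm i\,(g_2-g_4).$$

***Lemma 2***

*There are constants $\beta,r,\rho,b_0,\lambda\in(0,\frac14]$, depending only on $\kappa$ and with $\rho<r/2$, for which the following holds. Let $\eta>0$, let $m_1,\dots,m_4$ be Lipschitz on $[0,t_1]$, and put*

$$\tau=\sqrt{\eta^2+z^2},\qquad\hat g_i=\frac{\Phi(m_i/\eta)}{\sum_{j=1}^4\Phi(m_j/\eta)}.$$

*Assume that, almost everywhere,*

$$|\dot z|\le\lambda,\qquad|\dot a+D_0(\hat g)|\le\lambda,\qquad|\dot\zeta-(\beta+\mathrm i)D(\hat g)|\le\lambda. \tag{12}$$

*Assume also that $|a|+|\zeta|\le r\tau$ and $|\zeta|>\max\{|a|,\rho\tau\}$ at $t=0$. Then, on $[0,t_1]$,*

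$$|\zeta|\ge\rho\tau,\qquad\frac d{dt}\arg\zeta\ge\frac{b_0}\tau\quad\text{almost everywhere}. \tag{13}$$

The hypothesis (12) allows arbitrary errors of a fixed size, independent of $\eta$. This is what makes the set of utilities in **Proposition 1** open.

## 3 Application

A limit equation is meant to predict the population when the noise is small but unknown. By (5), the prediction $e^{-t}\mu(0)+(1-e^{-t})\delta_{1/2}$ has Wasserstein error at most $(1-e^{-t})/2$ for every utility and every $\eta$. Part (a) below shows that this trivial guarantee is sharp up to $\varepsilon$, even for a predictor who knows the utility.

***Proposition 3***

*Let $U$, $\mu(0)$ and $(\eta_n)$ be as in **Proposition 1**.*

*(a) For every $t\ge0$ and every $\hat\mu\in\mathfrak M$,*

$$\limsup_{\eta\to+0}W(\mu_\eta(t),\hat\mu)\ge\frac{1-e^{-t}}2-\varepsilon.$$

*(b) For every $\nu_\infty\in\mathfrak M$ and every $n$, some $\eta\in[\eta_n,(1+\varepsilon)\eta_n]$ satisfies $W(\mu_\eta(t),\nu_\infty)\le\varepsilon+e^{-t}$ for all $t\ge0$.*

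*Proof.* The feasible paths with constant inflows $\delta_0$ and $\delta_1$ are at distance $1-e^{-t}$ at time $t$. One of them is at least half that distance from $\hat\mu$, so (8) gives (a). For (b), apply (8) to the constant inflow $\nu_\infty$. □

Part (b) bears on calibration. In [4], the dynamic is run from the uniform distribution and its long-run state is fitted to data from a fishing competition, giving $\kappa=1$ and $\eta=0.01$. For the same initial condition and the same $\kappa$, there is a single polynomial kernel that fits every possible data set in the long run, to a prescribed accuracy. Only $\eta$ has to be adjusted, within a window of relative width $\varepsilon$.

Haile, Hortaçsu and Kosenok [14] showed that quantal response equilibrium can rationalize arbitrary behavior when the distribution of payoff disturbances is unrestricted. Here the game is specially constructed, but the freedom lies in one scalar. We make no claim that the particular fishing utility of [4] behaves in this way.

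## 4 Conclusion

The positivity assumption in the vanishing-noise theorem for the rational logit dynamic cannot be removed by passing to generic smooth utilities. For each $\kappa\in(0,1]$, initial distribution, horizon and accuracy, there is an open set of utilities on which the subsequential limits fill the set of feasible paths to that accuracy.

The construction does not cover the classical logit function, since it uses both power tails of $e_\kappa$. Its kernels have many peaks, and we have not estimated the radius $\delta$. It remains to determine how few peaks permit robust non-convergence, and whether the windows in **Proposition 1** can be placed at every small noise intensity rather than along a sequence.

## Appendix

***Proof of Lemma 1***

Choose $l\in(0,\theta/2]$ so that the intervals $I_i=[x_i-l,x_i+l]\subset(0,1)$ are disjoint and their union has $\bar\mu$-measure less than one. Choose smooth functions $f_i$ with

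$$f_i=A_{ij}\ \text{ on }I_j,\qquad\int_\Omega f_i\,d\bar\mu=m_i^0.$$

The second condition can be met by adding a multiple of a smooth function that vanishes on the intervals and has positive integral.

Let $(\chi_i)$ be a smooth partition of unity with $\chi_i=1$ on $I_i$. Let $\psi$ be smooth, equal to $(x-x_i)^2$ on $I_i$, and at least $l^2/2$ off the intervals. For large $\Lambda$, put

$$f(x,y)=-\Lambda\psi(x)+\sum_i\chi_i(x)f_i(y).$$

We first prove the assertion for this smooth kernel. Write $U=U_f+R$ with $\|R\|_*\le\delta\le1$. At a state $\mu$,

$$m_i=\int_\Omega f_i\,d\mu+R_i(\mu),\qquad R_i(\mu)=\max_{x\in I_i}\{R(x;\mu)-\Lambda(x-x_i)^2\}. \tag{14}$$

The function $R_i$ is bounded by $\delta$ and is $\delta$-Lipschitz. In particular, $|m_i|\le M:=1+\max_j\|f_j\|_\infty$. The constants below are independent of $\Lambda$, $R$, $\mu$ and $\eta\in(0,1]$.

For large $\Lambda$, the maximizer $x_i^*$ of $U$ on $I_i$ is within $l/2$ of $x_i$. By Taylor's formula, $U$ lies between the two parabolas $m_i-(\Lambda\pm1)(x-x_i^*)^2$ on $I_i$. Substituting $s=\sqrt{(\Lambda\pm1)/\eta}\,(x-x_i^*)$ gives

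$$\sqrt{\Lambda/\eta}\int_{I_i}e_\kappa(U/\eta)\,dx=\left(1+O(\Lambda^{-1})\right)\Phi(m_i/\eta)+O\left((\eta/\Lambda)^{p-1/2}\right). \tag{15}$$

Indeed, the omitted part of the integral defining $\Phi$ has $|s|\ge(l/2)\sqrt{(\Lambda-1)/\eta}$. There $m_i/\eta-s^2\le-s^2/2$ for large $\Lambda$, so the integrand is $O(|s|^{-2p})$.

Off the intervals, $U\le-\Lambda l^2/4$ for large $\Lambda$. The integral over that region, scaled as in (15), is also $O((\eta/\Lambda)^{p-1/2})$. On the other hand, (9) gives

$$\Phi(m_i/\eta)\ge\Phi(-M/\eta)\ge c\,\eta^{p-1/2}$$

with $c>0$. Since $p\ge1$, we obtain

$$G_\eta(\mu)(I_i)=g_i+O(\Lambda^{-1/2}),\qquad G_\eta(\mu)\Big(\Omega\setminus\bigcup_iI_i\Big)=O(\Lambda^{-1/2}). \tag{16}$$

Along a solution, $\|d\mu_\eta/dt\|\le2$. By (14), $m_i$ is Lipschitz and

$$\Big|\dot m_i+m_i-\int_\Omega f_i\,dG_\eta(\mu_\eta)\Big|\le3\delta$$

almost everywhere. By (16), the integral equals $(Ag)_i+O(\Lambda^{-1/2})$, and the Wasserstein distance in (10) is at most $l+O(\Lambda^{-1/2})$. Also, $|m_i(0)-m_i^0|\le(1+\|f_i'\|_\infty)\delta$. Thus (10) holds for large $\Lambda$ and small $\delta$.

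Finally, polynomials are dense in $C^2(\Omega^2)$. Replace $f$ by a polynomial whose utility is within $\delta/2$ of $U_f$ in the norm (4), and halve $\delta$. □

***Proof of Lemma 2***

*Step 1: rescaling.* For $|\alpha|<\pi/2$ and $|y|<1$, put

$$\varphi_\alpha(y)=\frac{\Phi(Z+\sqrt{1+Z^2}\,y)}{\Phi(Z)},\qquad Z=\tan\alpha.$$

By (9), this family extends to the endpoints, continuously for each $y$, by

$$\varphi_{\pi/2}(y)=(1+y)^q,\qquad\varphi_{-\pi/2}(y)=(1-y)^{1/2-p}.$$

Every member is positive, $C^1$, increasing and strictly convex, and equals one at zero. If differentiable convex functions on an open interval converge pointwise to a differentiable function, their derivatives converge locally uniformly [15, Theorem 25.7]. Hence $\alpha\mapsto\varphi_\alpha$ is continuous from $[-\pi/2,\pi/2]$ to $C^1([-\frac12,\frac12])$. On $[-\frac12,\frac12]$, the functions $\varphi_\alpha$ and $\varphi_\alpha'$ therefore lie between two positive constants, and

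$$\omega(u):=\sup_{\alpha,\ |y|\le u}\left|\frac{\varphi_\alpha'(y)}{\varphi_\alpha'(0)}-1\right|\to0\qquad(u\to+0).$$

Put $v=a/\tau$, $w=\zeta/\tau$, $\xi=(v,w)$ and $|\xi|=|v|+|w|$. Define

$$\xi_1,\xi_3=v\pm\operatorname{Re}w,\qquad\xi_2,\xi_4=-v\pm\operatorname{Im}w.$$

With $\alpha=\arctan(z/\eta)$, we have $\hat g_i=\varphi_\alpha(\xi_i)/\Sigma$, where $\Sigma=\sum_{j=1}^4\varphi_\alpha(\xi_j)$. We regard $D_0$ and $D$ as functions of $(\alpha,\xi)$.

Introduce the time $s=\int_0^tdt/\tau$, and denote derivatives in $s$ by primes. Since $|\dot\tau|\le|\dot z|$, (12) implies, as long as $|\xi|\le\frac12$,

$$|v'+D_0|\le2\lambda,\qquad|w'-(\beta+\mathrm i)D|\le2\lambda,\qquad|\alpha'|\le\lambda. \tag{17}$$

Let $b$ be the derivative of $\varphi_\alpha$ at zero divided by $\Sigma$, and let $b_0\in(0,\frac14]$ be a lower bound for $b$ on $|\xi|\le\frac12$. The mean value theorem gives

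$$|D-2bw|\le2b\,\omega(|\xi|)\,|w|,\qquad|D_0-4bv|\le4b\,\omega(|\xi|)\,|\xi|. \tag{18}$$

*Step 2: the frozen system.* Fix $\alpha$ and consider

$$v'=-D_0,\qquad w'=\mathrm iD. \tag{19}$$

The function $H=\sum_{j=1}^4\int_0^{\xi_j}(\varphi_\alpha(y)-1)\,dy$ is comparable to $|\xi|^2$, uniformly in $\alpha$. Its gradient in $(v,w)$ is $\Sigma\cdot(D_0,D)$. Thus $H'=-\Sigma D_0^2\le0$, and there is a uniform $C_0\ge1$ with $|\xi(s)|\le C_0|\xi(0)|$ as long as $|\xi|\le\frac12$. Choose $r$ so that

$$r_1:=(C_0+1)r\le\tfrac12,\qquad\omega(r_1)\le\tfrac1{10}.$$

We claim that every solution of (19) with $|\xi(0)|\le r$ tends to zero. Otherwise, LaSalle's principle gives an orbit in $|\xi|\le r_1$ on which $H$ is a positive constant and $D_0=0$. On this orbit $v$ is constant. Also, $w$ never vanishes, because $w=0$ and $D_0=0$ force $v=0$.

By (18), $(\arg w)'\ge b_0$, so $w$ meets both coordinate axes. When $w$ is real, $D_0=0$ and strict convexity give

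$$2\varphi_\alpha(-v)=\varphi_\alpha(v+w)+\varphi_\alpha(v-w)>2\varphi_\alpha(v),$$

so $v<0$. When $w$ is imaginary, the same argument gives $v>0$. This contradiction proves the claim.

Each such solution thus enters $|\xi|<r/(2C_0)$, after which it stays in $|\xi|\le r/2$. By continuous dependence and compactness in $(\alpha,\xi(0))$, there is a common time $s_*>0$ at which all of them satisfy $|\xi(s_*)|\le r/2$.

*Step 3: the outer bound.* The vector field (19) is uniformly Lipschitz in $\xi$ and uniformly continuous in $\alpha$. Suppose that $\beta$ and $\lambda$ are sufficiently small. By Gronwall's lemma, a solution of (17) starting in $|\xi|\le r$ then stays, for time $s_*$, within $r/2$ of the solution of (19) with the same initial $\xi$ and $\alpha$. It remains in $|\xi|<r_1$ and is back in $|\xi|\le r$ at time $s_*$. Iteration gives $|\xi|<r_1$ throughout. Fix such a $\beta\in(0,\frac14]$.

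*Step 4: the inner bound and the rotation.* Choose $\rho\in(0,r/2)$ with $\omega(2\rho)\le\beta/4$, and decrease $\lambda$ so that $\lambda\le b_0\beta\rho/4$. By (17) and (18),

$$|w'-2b(\beta+\mathrm i)w|\le4b\,\omega(|\xi|)|w|+2\lambda,\qquad|v'+4bv|\le4b\,\omega(|\xi|)|\xi|+2\lambda.$$

Where $|w|=\rho\ge|v|$, these estimates give

$$|w|'\ge b\beta\rho-2\lambda>0.$$

Where $|w|=|v|\ge\rho$, they give

$$(|w|-|v|)'\ge(4-0.8-0.4)\,b|w|-4\lambda>0.$$

The lower bounds remain positive near these two sets. Hence the Lipschitz function $|w|-\max\{|v|,\rho\}$, which is initially positive, cannot reach zero. Finally,

$$(\arg w)'\ge2b-0.4b-2\lambda/\rho\ge b_0.$$

Returning to the time $t$ proves (13). □

***Proof of Proposition 1***

We may assume $\varepsilon\le1$.

*Step 1: finitely many target paths.* Choose an integer $J\ge2$ with $T_1:=T/(J-1)\le\varepsilon/4$. Call $[(j-1)T_1,jT_1)$ stage $j$ for $j<J$, and call $[T,\infty)$ stage $J$.

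On each bounded stage, replace the inflow of a target path by its average with weight $e^s$. The path is unchanged at the ends of the stages and after $T$. Elsewhere it moves by at most $T_1$ in $W$.

Every probability measure on $\Omega$ is within $1/N$ of an average of $N$ Dirac masses, placed at its quantiles. Take $N\ge8/\varepsilon$ and a sufficiently fine finite net in $\Omega^{NJ}$. We obtain an integer $P\ge2$, disjoint index sets $S_{kj}$ of size $N$ for $1\le k\le P$ and $1\le j\le J$, and points $x_i$, with the following property. Every target path stays within $\varepsilon/2$, at all times, of one of the feasible paths $\nu_k$ whose inflow on stage $j$ is

$$\gamma_{kj}=\frac1N\sum_{i\in S_{kj}}\delta_{x_i}.$$

We call $S_k=\bigcup_jS_{kj}$ *program* $k$. Add four *core* indices $1,2,3,4$ with arbitrary points $x_i$, and let $\mathcal I$ be the whole index set. The points can be chosen distinct, interior, and outside the countable set of atoms of $\bar\mu$.

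*Step 2: the finite game.* Take the constants of **Lemma 2**. Choose $d>0$ such that

$$3d\le\lambda,\qquad\frac{b_0}{3d}\log(1+\varepsilon)>2\pi. \tag{20}$$

Put

$$t_1=\min\Big\{\frac\lambda{10},\frac{T_1}4\Big\},\qquad\Delta=\frac{\rho\, d\,t_1}2\Big(1-\cos\frac{2\pi}P\Big),\qquad h=\min\Big\{\frac\Delta{40},\frac{t_1}J\Big\}.$$

Choose $L$ so large that

$$|\mathcal I|\left(\frac{30}{Lh}\right)^q\le\frac\varepsilon8. \tag{21}$$

In particular, $Lh\ge30$. Then put

$$h_1=\frac\Delta{16L},\qquad g_*=\frac12\,\frac{(\Delta/10)^q}{(\Delta/10)^q+4\cdot5^q},\qquad Q=\frac{L^J+3}{g_*(1-e^{-h_1})}.$$

Define switching times $s_1=t_1+h$, $s_j=(j-1)T_1$ for $2\le j\le J$, and $s_{J+1}=\infty$. Note that $s_1+h<s_2-h$. The functions $c_j(t)=L^j(1-e^{s_j-t})$ satisfy $\dot c_j+c_j=L^j$ and $c_j\le L^j$, as well as

$$c_j(t)\le-30\quad(t\le s_j-h),\qquad c_j(t)\ge L^jh/2\quad(t\ge s_j+h). \tag{22}$$

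Let $u_k=e^{2\pi\mathrm ik/P}$, and write $g(S)=\sum_{i\in S}g_i$. For a probability vector $g$, define the core part of $Ag$, in the coordinates (11), to be

$$\big(d,\ -D_0(g),\ (\beta+\mathrm i)D(g)\big).$$

For $i\in S_{kj}$, define

$$(Ag)_i=L^j+\operatorname{Re}\big[\bar u_k(\beta+\mathrm i)D(g)\big]-Q\sum_{k'\ne k}g(S_{k'}). \tag{23}$$

These expressions are affine in $g$, so on probability vectors they are given by a matrix $A$. The three terms in (23) respectively start stage $j$, favor the program indicated by the phase, and suppress competing programs.

For $\sigma>0$, let the core part of $m^0$ have coordinates $(-\sigma,0,\sigma r/2)$. For $i\in S_{kj}$, let $m_i^0=c_j(0)+\operatorname{Re}(\bar u_k)\sigma r/2$. Apply **Lemma 1** with a tolerance $\theta\le\sigma$ to obtain $f$ and $\delta$. Consider any $U$ and $\mu(0)$ satisfying (7), and any $\eta\in(0,\eta_0]$.

Only $\sigma$, $\theta$ and $\eta_0\le1$ remain to be fixed. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing first $\sigma$, and then $\theta$ and $\eta_0$, sufficiently small. This smallness is uniform in time, $U$, $\mu(0)$ and $\eta\le\eta_0$. All other constants, including $Q$, are already fixed.

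*Step 3: the heights and weights.* By (10), all heights are bounded independently of the remaining small parameters, and

$$|\dot z+z-d|\le\theta,\quad|\dot a+a+D_0(g)|\le\theta,\quad|\dot\zeta+\zeta-(\beta+\mathrm i)D(g)|\le2\theta. \tag{24}$$

In particular, $z$ differs from $d(1-e^{-t})-\sigma e^{-t}$ by at most $\theta$. Since $|D_0|,|D|\le1$, for small parameters we have

$$z(0)<0,\qquad z\ge-2\sigma,\qquad|\dot z|\le3d,\qquad z(t)\ge\frac{d\,t_1}2\quad(t\ge t_1), \tag{25}$$

$$|a|,|\zeta|\le2,\qquad|\dot a|,|\dot\zeta|\le5,\qquad|m_1|,\dots,|m_4|\le5. \tag{26}$$

Put $B_k=\operatorname{Re}(\bar u_k\zeta)$ and $y_k(t)=\int_0^te^{s-t}g(S_k)(s)\,ds\ge0$. Then

$$m_i=c_j+B_k-Q\sum_{k'\ne k}y_{k'}+o(1)\qquad(i\in S_{kj}). \tag{27}$$

Indeed, by (10), (23) and (24), the remainder $E$ satisfies $|E(0)|\le3\theta$ and $|\dot E+E|\le3\theta$.

For $t\le t_1$, (22) and (27) show that every height outside the core is at most $-1$. Some core height is at least $z\ge-2\sigma$. Therefore

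$$\sum_kg(S_k)\le|\mathcal I|\,\frac{\Phi(-1/\eta)}{\Phi(-2\sigma/\eta)}=o(1)\qquad(t\le t_1), \tag{28}$$

because, by (9), the ratio tends to $(2\sigma)^{p-1/2}$ as $\eta\to+0$.

Write $m_+=\max\{m,0\}$. By (9) and monotonicity, $\eta^q\Phi(m/\eta)\to C_+m_+^q$ uniformly on bounded sets. For $t\ge t_1$, some height is at least $d\,t_1/2$. Hence

$$g_i=\frac{(m_i)_+^q}{\sum_{j\in\mathcal I}(m_j)_+^q}+o(1)\qquad(t\ge t_1). \tag{29}$$

*Step 4: every phase occurs.* On $[0,t_1]$, we have $|a|,|\zeta|\le5t_1+o(1)\le\lambda/2+o(1)$. By (28), the core weights differ from $\hat g$ by $o(1)$. Thus (20), (24) and (25) imply (12).

At time zero, $(a/\tau,\zeta/\tau)$ tends to $(0,r/2)$ as $\theta/\sigma$ and $\eta/\sigma$ tend to zero. The initial conditions of **Lemma 2** therefore hold as well. That lemma and (25) give

$$|\zeta(t_1)|\ge\rho\, d\,t_1/2. \tag{30}$$

For fixed $U$ and $\mu(0)$, the function $\zeta$ is continuous and nonzero on $[0,t_1]\times(0,\eta_0]$, and its initial value does not depend on $\eta$. It has a continuous argument on this rectangle. Let $\Theta(\eta)$ be the value of this argument at $t_1$. By (13) and (25),

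$$\Theta(\eta)-\arg\zeta(0)\ge\frac{b_0}{3d}\int_0^{t_1}\frac{\dot z(t)}{\sqrt{\eta^2+z(t)^2}}\,dt\ge\frac{b_0}{3d}\log\frac{d\,t_1}\eta.$$

By (20), the sequence $\Theta(\eta_0(1+\varepsilon)^{-n})$ is bounded below by an affine function of $n$ with slope greater than $2\pi$. Infinitely many of its increments therefore exceed $2\pi$. After relabeling, this gives $\eta_n\to+0$ such that $\Theta$ takes every value modulo $2\pi$ on each window $[\eta_n,(1+\varepsilon)\eta_n]$.

Fix a window and a program $k$, and choose $\eta$ in the window so that $\zeta(t_1)$ is a positive multiple of $u_k$. It remains to show that $\mu_\eta$ stays within $\varepsilon/2$ of $\nu_k$.

*Step 5: program $k$ suppresses its rivals.* Call the indices in $S_{k'}$, $k'\ne k$, *rivals*. By (30), $B_k-B_{k'}\ge\Delta$ at $t_1$. By (26) and $h\le\Delta/40$,

$$B_k-B_{k'}\ge\Delta/2\quad\text{on }[t_1,t_1+2h]. \tag{31}$$

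Let $\ell=c_1+B_k$. By (22) and (26), $\ell(t_1)\le-28$, and $\ell\ge13$ from time $t_1+2h$ on. Between these times, $0<\dot\ell\le2L$ almost everywhere. There is thus a unique $t_*\in(t_1,t_1+2h)$ with $\ell(t_*)=\Delta/4$. Moreover, $t_*-h_1>t_1$ and

$$\ell(t)\ge\Delta/8\qquad(t\ge t_*-h_1). \tag{32}$$

Let $t^\dagger\le\infty$ be the first time at which a rival height reaches zero. On $[t_1,t_*]$, the rival heights of stage 1 are at most $-\Delta/4+o(1)$ by (27) and (31). At earlier times, and for the other stages up to $t_*$, they are negative by (22). Hence $t^\dagger>t_*$.

Before $t^\dagger$, the rival weights are $o(1)$ by (28) and (29). So $y_{k'}=o(1)$ for $k'\ne k$, and (27) becomes

$$m_i=c_j+B_k+o(1)\qquad(i\in S_{kj},\ t<t^\dagger). \tag{33}$$

On $[t_*-h_1,t^\dagger)$, program $k$ has a height of at least $\Delta/10$ by (32). The only positive heights outside this program belong to the core, and they are at most 5. Thus (29) gives $g(S_k)\ge2g_*-o(1)\ge g_*$ on this interval.

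If $t^\dagger$ were finite, we would have $y_k(t^\dagger)\ge g_*(1-e^{-h_1})$. By (27) and the choice of $Q$, every rival height at $t^\dagger$ would be at most

$$L^J+2-(L^J+3)+o(1)<0,$$

a contradiction. Therefore the rival heights stay negative, and (33) holds at all times.

*Step 6: the population follows program $k$.* Let $s_j+h\le t<s_{j+1}-h$; this interval lies in stage $j$. By (22) and (33), the heights in $S_{kj}$ agree up to $o(1)$ and are at least $L^jh/5$. All other heights are at most $6L^{j-1}$.

By (21) and (29), the total weight outside $S_{kj}$ is at most $\varepsilon/8+o(1)$, and the weights inside it agree up to $o(1)$. With (10), this gives

$$W\big(G_\eta(\mu_\eta(t)),\gamma_{kj}\big)\le\varepsilon/8+o(1).$$

The times not covered by these intervals have total length at most $t_1+2Jh\le3t_1\le3\varepsilon/16$. At those times we use $W\le1$. Comparing (5) with (6), we obtain

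$$\sup_{t\ge0}W(\mu_\eta(t),\nu_k(t))\le\delta+\frac{3\varepsilon}{16}+\frac\varepsilon8+o(1)\le\frac\varepsilon2$$

for small parameters, since $\delta\le\theta$. Only finitely many smallness conditions were imposed on $\sigma$, $\theta$ and $\eta_0$, and none depends on $U$, $\mu(0)$ or the target. Step 1 now gives (8). □

***Proof of Proposition 2***

If $f=0$, the inflow in (1) is always uniform, and any other constant inflow proves the assertion.

Otherwise, choose $\gamma\in\mathfrak M$ with an atom, full support, and $U_f(\cdot;\gamma)\not\equiv0$. A suitable Dirac mass mixed with a small amount of Lebesgue measure has these properties. Let $\nu$ be the feasible path with constant inflow $\gamma$, and suppose that $\mu_\eta\to\nu$ uniformly on $[0,T]$ along a sequence $\eta\to+0$.

Then $u_\eta(t,x)=U_f(x;\mu_\eta(t))$ converges uniformly to $u(t,x)=U_f(x;\nu(t))$. These functions have a common bound and a common Lipschitz constant $K>0$ in $x$. By (5), for every interval $I\subset[0,T]$,

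$$\int_Ie^tG_\eta(\mu_\eta(t))\,dt\to\Big(\int_Ie^t\,dt\Big)\gamma\quad\text{weakly}. \tag{34}$$

Suppose that $\max_xu(t_0,x)\ne0$ at some time $t_0$. For nearby times and small $\eta$, one of two cases holds with a fixed $c>0$: either $u_\eta\le-c$ everywhere, or $u_\eta\ge c$ on an interval of length $c$. In both cases, the power tails of $e_\kappa$ give a uniform bound on the densities of $G_\eta(\mu_\eta(t))$. This contradicts (34), because $\gamma$ has an atom.

Hence $\max_xu(t,x)=0$ for all $t\in[0,T]$. Since $U_f(\cdot;\gamma)\not\equiv0$, the function $u$ is not identically zero. So $u\le-2c$ on some open rectangle $I\times I'$, with $c>0$.

Fix $t\in I$. At distance $s$ from a maximizer, $u_\eta(t,\cdot)$ is at least $\max_xu_\eta(t,x)-Ks$, and this maximum tends to zero. Fatou's lemma gives

$$\liminf_{\eta\to+0}\frac{\int_\Omega e_\kappa(u_\eta(t,x)/\eta)\,dx}{e_\kappa(-c/\eta)}\ge\int_0^{1/2}\Big(\frac c{Ks}\Big)^pds=\infty$$

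along the sequence, because $p\ge1$. Thus $G_\eta(\mu_\eta(t))(I')\to0$ for every $t\in I$. By dominated convergence and (34), $\gamma(I')=0$. This contradicts the full support of $\gamma$. □
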